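# Counting the Noise Levels That Score Matching Needs in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric two-component mixed linear regression (MLR) with unknown mixing weights, Luo and Hashemi (2026) proved that score matching integrated over the diffusion path is as efficient as maximum likelihood. We determine how much of the path this guarantee needs when the covariates are Gaussian. One noise level is not enough. In dimension at least two, the best single level inflates the asymptotic variance by a factor of exact order $1+\|c^*\|^{1/2}$, where $c^*$ is the conditional-mean regression coefficient. Two levels keep the factor bounded. Reducing it to $1+e^{-L}$ at signal strength $R$ takes
$$\frac{L^2-(L-\ln R)_+^2}{2\pi^2}+o(L^2)$$
levels, uniformly in $R\ge1$, and we identify where these levels must lie. The lower bounds hold even if the levels and their weights are tuned to the true parameters.

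## 1 Introduction

Each noise level of a diffusion defines a denoising loss, and the suitably weighted integral of these losses is the negative log-likelihood. Efficiency proofs for diffusion score matching rest on this identity. Algorithms often use finitely many levels, and then the identity is lost.

We measure the resulting loss of accuracy in the model studied by Luo and Hashemi (2026):
$$y=s\langle\theta^*,x\rangle+\varepsilon,\qquad \mathbb P(s=\pm1)=\tfrac12(1\pm\tanh\nu^*),\qquad \varepsilon\sim\mathcal N(0,1).\tag{1}$$
The label $s$ is hidden, and both $\theta^*\in\mathbb R^d$ and $\nu^*\in\mathbb R$ are unknown. Their statistical theorem concerns the path-integrated estimator. For a fixed level they study the population loss. They relate its gradient to Expectation-Maximization, show that its high-noise limit retains only $c^*=\theta^*\tanh\nu^*$, and show that its gradient in $\nu$ vanishes as the signal grows. The statistical accuracy of one level, or of finitely many, is not determined there.

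> **Questions:** *Can a well-chosen fixed noise level estimate the MLR parameters about as accurately as maximum likelihood? If it cannot, how many levels are needed, and where must they be placed?*

**Score matching and statistical efficiency.** Score matching without added noise (Hyvärinen, 2005) can be insensitive to the weights of separated modes (Wenliang and Kanagawa, 2020). Koehler et al. (2023) traced its inefficiency to isoperimetry. Qin and Risteski (2024) obtained polynomial guarantees by continuous tempering, and Chewi et al. (2025) proved efficiency of the path-integrated objective in regular models. For Gaussian mixtures with known means, Lütke Schwienhorst et al. (2026) showed that a long horizon removes the dependence on separation. These positive results use a continuum of levels.

**Finitely many noise levels.** Song and Ermon (2019) trained on a geometric sequence of levels. Shah et al. (2023) learned balanced Gaussian mixtures by using a high and then a low noise level. Dennehy et al. (2026) showed that, with known components, the score at one intermediate level can reveal the mixing weights. This suggests that one carefully chosen level might suffice. We show that it does not suffice for joint estimation in unbalanced MLR.

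### 1.1 Technical Overview and Contributions

Both lower bounds start from the covariance between the score matching gradient and the hidden label, conditional on the covariate. This covariance has an exact formula at every level.

- **The cost of fixed-scale score matching** (Section 3). With little noise, only a few observations influence the estimated mixing weights. With more noise, the random labels contaminate the regression equation. No level avoids both effects, and the best compromise loses a factor of order $1+\|c^*\|^{1/2}$. Two explicit levels lose only a constant.

- **The sharp number and placement of levels** (Section 4). We find the number of levels needed to approach maximum likelihood, including the leading constant. Two ideas come from numerical analysis. Squared Blaschke products are a classical source of quadrature lower bounds (Andersson, 1980; Sugihara, 1997; Goda et al., 2024). Our construction uses the tapered node spacing of Trefethen et al. (2021) and Herremans et al. (2023). The classical lower bounds choose a worst integrand from a large function class, whereas our integrand is fixed by the model. We bridge this gap by a deconvolution that turns the Blaschke product into a test function of the covariate.

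**Table 1: Comparison with the closest work.**

| Work | Model and unknowns | Noise levels | Result |
|---|---|---|---|
| Koehler et al. (2023) | Exponential families | No added noise | Inefficiency from sparse cuts |
| Chewi et al. (2025) | Regular parametric families | Continuum | Efficiency |
| Lütke Schwienhorst et al. (2026) | Gaussian mixture weights | None, or a continuum | A long horizon removes the cost of separation |
| Luo and Hashemi (2026) | MLR, $\theta$ and $\nu$ | Continuum | Efficiency for any vanishing terminal signal |
| This paper | MLR with Gaussian covariates, $\theta$ and $\nu$ | Any finite set | Matching lower and upper bounds |

**Organization.** Section 2 defines the estimators. Sections 3 and 4 state the main theorems and sketch their proofs. Appendices A–D contain the complete proofs.

## 2 Problem Setup

### 2.1 The Model and the Fixed-Scale Loss

We observe $n$ independent pairs $(x,y)$ from (1), where $x\sim\mathcal N(0,I_d)$, $s$ and $\varepsilon$ are independent. Put $R=\|\theta^*\|\ge1$. By whitening, all results extend to $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and norms $\|\cdot\|_\Sigma$.

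A noise level is indexed by its retained signal $a\in(0,1]$, which Luo and Hashemi denote by $\bar\alpha_t$. The diffused response is $y_a=\sqrt a\,y+\sqrt{1-a}\,\xi$, with independent $\xi\sim\mathcal N(0,1)$. For a candidate $\vartheta=(\theta,\nu)$, write
$$\mu=\langle\theta,x\rangle,\qquad h(u)=\tanh(u+\nu),\qquad U=\sqrt a\,\mu y_a .$$
The loss of one observation at level $a$ is
$$\ell_a(\vartheta;x,y)=\mathbb E_\xi\Big[\tfrac12\big(y-\mu h(U)\big)^2+a\mu^2h'(U)\Big].$$
Integration by parts in $\xi$ shows that its sample mean equals their denoising loss $\mathcal J_t^n$ up to an additive constant.

Stein's lemma gives $\mathbb E[\ell_a\mid x]=\frac12+\frac12\mathbb E[(s\mu^*-\mu h(U))^2\mid x]$, where stars denote evaluation at $\vartheta^*$. Since $h^*(U^*)=\mathbb E[s\mid x,y_a]$,
$$\mathbb E[\ell_a(\vartheta)-\ell_a(\vartheta^*)\mid x]=\tfrac12\mathbb E\big[(\mu h(U)-\mu^*h^*(U^*))^2\mid x\big].\tag{2}$$

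### 2.2 Estimators with Finitely Many Levels

An *$N$-level weighting* is a measure $w=\sum_{j=1}^Nw_j\delta_{a_j}$ with $w_j>0$ and $a_j\in(0,1]$. The estimator $\hat\vartheta_w$ is a measurable global minimizer of the sample mean of $\ell_w=\sum_jw_j\ell_{a_j}$. Since $\vartheta$ and $-\vartheta$ define the same model, we align the sign of every estimator with $\vartheta^*$.

Let $S$ be the likelihood score at $\vartheta^*$ and $\mathcal I=\mathbb E[SS^\top]$. We use two facts from Luo and Hashemi (2026, Appendix B): $\mathcal I$ is positive definite, and the maximum-likelihood estimator (MLE) is asymptotically linear with influence function $\mathcal I^{-1}S$. Define
$$\psi_w=-\nabla\ell_w(\vartheta^*),\qquad H_w=\mathbb E\nabla^2\ell_w(\vartheta^*),\qquad V_w=H_w^{-1}\mathbb E[\psi_w\psi_w^\top]H_w^{-1}.$$

**Proposition 2.1 (Asymptotic Normality).** For every $N$-level weighting, $H_w\succ0$, the minimizer exists with probability tending to one, and
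$$\sqrt n(\hat\vartheta_w-\vartheta^*)\xrightarrow{d}\mathcal N(0,V_w),\qquad \sqrt n(\hat\vartheta_w-\hat\vartheta^{\rm MLE})\xrightarrow{d}\mathcal N(0,V_w-\mathcal I^{-1}).$$

### 2.3 Variance Ratio and Notation

We measure the cost of a weighting by
$$\kappa(w)=\max_{v\ne0}\frac{v^\top V_wv}{v^\top\mathcal I^{-1}v}\ \ge1 .$$
The corresponding ratio for the path-integrated estimator is $1$. Rescaling $w$ does not change $\kappa(w)$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend on $d$ and on an upper bound $\bar\nu$ for $|\nu^*|$. In Appendices C and D they may also depend on $\nu^*$ and on the auxiliary parameters fixed there. They never depend on $R$, the weighting or the target accuracy.

## 3 Limits of Fixed-Scale Score Matching: One Level versus Two

In this section we find the best accuracy available at a single level. It is governed by the coefficient $c^*=\theta^*\tanh\nu^*$.

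**Main Theorem 3.1 (The Cost of a Single Level).** Let $d\ge2$, $R\ge1$ and $|\nu^*|\le\bar\nu$.

(a) For every $a\in(0,1]$, with $k=R\sqrt a$,
$$\kappa(\delta_a)\gtrsim1+k+\frac{\|c^*\|^2}{(1+k)^3}.$$

(b) The best single level satisfies
$$\inf_{0<a\le1}\kappa(\delta_a)\asymp1+\|c^*\|^{1/2},$$
and this order is attained at some $a\asymp(1+\|c^*\|)/R^2$.

(c) The weighting $w=\delta_1+R^{-2}\delta_{R^{-2}}$ satisfies $\kappa(w)\lesssim1$.

*Proof sketch.* For $k\ge1$, the diffusion obscures the label only when $a\mu^2\lesssim1$, which holds for about a $1/k$ fraction of the sample. The equation for $\nu$ effectively uses only these observations, so its estimate has variance of order at least $k$. The same observations add label noise of size $|\mu\tanh\nu^*|\approx\|c^*\|/k$ to the equation for $\theta$. This contributes variance $\|c^*\|^2/k^3$ in directions orthogonal to $\theta^*$. Balancing the two terms gives (b). With two levels, one can serve each parameter. The full proof is in Appendix B.

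**Remark (The Role of Unequal Weights).** For a balanced mixture $c^*=0$, and one level comes within a constant of the MLE. For every fixed $\nu^*\ne0$, the best level loses a factor of order $\sqrt R$. The path integral escapes this loss because the label terms from different levels cancel, up to an error of size $e^{-\mu^2/2}$ (see (A.3) and Lemma A.3).

## 4 Approaching Maximum Likelihood: The Number and Placement of Levels

We now ask for a variance ratio close to one. Let $N(\eta,R)$ be the smallest number of levels in a weighting with $\kappa(w)\le1+\eta$. Put $L=\ln(1/\eta)$ and
$$\varrho(t)=\frac{2L-t}{4\pi^2}\,\mathbf 1\big\{0\le t\le2\min(L,\ln R)\big\}.$$

**Main Theorem 4.1 (Sharp Number of Levels).** Fix $d\ge1$ and $\nu^*\in\mathbb R$. The following hold as $\eta\to0$, uniformly in $R\ge1$.

(a) The number of levels is
$$N(\eta,R)=\int\varrho+o(L^2)=\frac{L^2-(L-\ln R)_+^2}{2\pi^2}+o(L^2).$$

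(b) If $\kappa(w)\le1+\eta$ and $w$ has $N(\eta,R)+o(L^2)$ levels, then, uniformly over intervals $\mathcal T\subset\mathbb R$,
$$\#\{j:\ln(a_jR^2)\in\mathcal T\}=\int_{\mathcal T}\varrho+o(L^2).$$

*Proof sketch.* When estimating $\nu$, the MLE gives almost equal weight to all observations with large $|\mu|$. One noise level weights them by a fixed bump in $\ln\mu^2$, translated according to the level. Near-efficiency therefore forces $N$ translates of one bump to approximate a constant. Around any point $t_0$ we build a test function that integrates to one and annihilates all $N$ translates. Its size is controlled by the number of levels near $t_0$, which forces their density to be at least about $\varrho(t_0)$ (Appendix C).

Conversely, the gradient of $\ell_a$ is analytic in $\ln\frac a{1-a}$ on a strip of half-width $\pi/2$. A positive quadrature rule with node density $\varrho$ then reproduces the likelihood score to the required accuracy (Appendix D).

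**Remark (Worst-Case Signal Strength).** The leading term stops growing once $R\ge1/\eta$. Inverting (a) gives
$$\sup_{R\ge1}\ \inf_{w\text{ with at most }N\text{ levels}}\big(\kappa(w)-1\big)=\exp\big(-(\pi\sqrt2+o(1))\sqrt N\big).$$

**Remark (Geometric Schedules).** Suppose $R\ge1/\eta$ and the levels are equally spaced in $\ln\frac a{1-a}$, as for a geometric sequence of noise variances. Apply Proposition C.4 to short intervals near the two ends of $[0,2L]$. It forces density at least $(1-o(1))L/(2\pi^2)$ over a range of length at least $(2-o(1))L$. Such a schedule needs asymptotically at least twice the optimal number of levels.

## 5 Conclusions

The efficiency theorem for path-integrated score matching in MLR does not extend to a fixed noise level, even up to a constant factor. It extends up to a constant with two levels. It extends up to $1+\eta$ at every signal strength with $(1+o(1))\ln^2(1/\eta)/(2\pi^2)$ levels, and this count cannot be improved.

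As in Luo and Hashemi's theorem, the diffusion noise is averaged exactly and $n\to\infty$ with the model fixed. The weights are positive and do not depend on the covariate. Our constructions use $R$, and the best single level also uses $\|c^*\|$. When $\ln R=o(L)$, Main Theorem 4.1 gives only $N(\eta,R)=o(L^2)$, and we do not determine the finer order.

## References

- J.-E. Andersson. Optimal quadrature of $H^p$ functions. *Math. Z.* 172, 1980.
- S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
- A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.
- T. Goda, Y. Kazashi, K. Tanaka. How sharp are error bounds? Lower bounds on quadrature worst-case errors for analytic functions. arXiv:2401.07196, 2024.
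- A. Herremans, D. Huybrechs, L. N. Trefethen. Resolution of singularities by rational functions. *SIAM J. Numer. Anal.* 61, 2023.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
- F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- Z. Luo, A. Hashemi. Connecting score matching, maximum likelihood, and expectation-maximization in mixed linear regression. arXiv:2609.05688, 2026.
- B. Lütke Schwienhorst, N. Klein, J. Lederer. Diffusion-based denoising beats vanilla score matching in parameter estimation: a theoretical explanation. arXiv:2605.22950, 2026.
- Y. Qin, A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.
- K. Shah, S. Chen, A. Klivans. Learning mixtures of Gaussians using the DDPM objective. arXiv:2307.01178, 2023.
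- Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.
- M. Sugihara. Optimality of the double exponential formula: functional analysis approach. *Numer. Math.* 75, 1997.
- L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147, 2021.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

# Appendices

## A Auxiliary Identities and Bounds

Except in the proof of Proposition 2.1, all quantities are evaluated at the true parameters, and we drop the stars on $\theta,\nu,\mu$. Rotate so that $\theta=Re_1$, and put
$$z=x_1,\qquad\mu=Rz,\qquad m=\tanh\nu,\qquad\Lambda=1+\mu^2 .$$
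Inside expectations, $h$ and $h'$ are evaluated at $U$ unless another argument is shown. A subscript $w$ denotes integration over $a$ against $w$.

Let $p_a=-\partial_\mu\ell_a$ and $q_a=-\partial_\nu\ell_a$, so that $\psi_a=(xp_a,q_a)$. Using $h'=1-h^2$ and $sy-\mu=s\varepsilon$, we find $p_a=s\varepsilon+\tilde p_a$ and
$$\begin{aligned}\tilde p_a&=\mathbb E_\xi\big[y(h-s+Uh')+(1-2a)\mu(1-Uh)h'\big],\\ q_a&=\mu\,\mathbb E_\xi\big[yh'-(1-2a)\mu hh'\big].\end{aligned}\tag{A.1}$$
The likelihood score is $S=(xS_\mu,S_\nu)$, with $S_\mu=yh(\mu y)-\mu$ and $S_\nu=h(\mu y)-m$.

Given $(x,y)$, the variable $U$ is Gaussian with mean $a\mu y$ and variance $a(1-a)\mu^2$. For smooth $G$ with bounded derivatives it follows that
$$\partial_a\mathbb E_\xi G(U)=\mathbb E_\xi\big[\mu yG'(U)+\tfrac12(1-2a)\mu^2G''(U)\big].\tag{A.2}$$
For $G(u)=\ln\cosh(u+\nu)$, the right side is $\frac12(y^2+\mu^2)-\ell_a$. Hence $\int_0^1\ell_a\,da$ is the negative log-likelihood up to a constant, which is the identity used by Chewi et al. and by Luo and Hashemi. Differentiating it gives
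$$\int_0^1p_a\,da=S_\mu,\qquad\int_0^1q_a\,da=S_\nu .\tag{A.3}$$

Given only $x$, the variable $U$ has the law of $s\tau+\sqrt\tau Z$, where $\tau=a\mu^2$ and $Z$ is standard normal. Under this law, define
$$A(\tau)=\mathbb E(h+Uh')^2,\qquad B(\tau)=\mathbb E[(h+Uh')h'],\qquad D(\tau)=\mathbb E(h')^2 .$$

**Lemma A.1 (Label Covariances).** With $A,B,D$ evaluated at $a\mu^2$,
$$H_{\delta_a}=\mathbb E\begin{pmatrix}xx^\top A&x\mu B\\ x^\top\mu B&\mu^2D\end{pmatrix}=\mathbb E[\psi_aS^\top].$$
Both $p_a$ and $q_a$ have conditional mean zero given $x$, and
$$\mathbb E[p_a(s-m)\mid x]=\mu B,\qquad\mathbb E[q_a(s-m)\mid x]=\mu^2D.\tag{A.4}$$

*Proof.* By (2), the conditional mean of $\ell_a$ is stationary at the true $(\mu,\nu)$. Its Hessian there is the Gram matrix of $(h+Uh',\mu h')$. This proves the centering and the first formula for $H_{\delta_a}$.

The centering holds at every parameter value, so we may differentiate it in $(\mu,\nu)$. Using the density of $y$ given $x$ yields $H_{\delta_a}=\mathbb E[\psi_aS^\top]$. Using the joint law of $(s,y)$, whose score in $\nu$ is $s-m$, yields (A.4). Gaussian tails justify these differentiations. ∎

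The coordinates $x_2,\dots,x_d$ are centered and independent of $(z,y)$. Therefore the only possible off-diagonal entries of $H_w$, $\mathbb E[\psi_w\psi_w^\top]$ and $\mathcal I$ are those coupling $\theta_1$ and $\nu$. Also, because $s$ is binary, every square-integrable $f$ with $\mathbb E[f\mid x]=0$ satisfies
$$\mathbb E[f^2\mid x]=\cosh^2\nu\;\mathbb E[f(s-m)\mid x]^2+\mathbb E[\operatorname{Var}(f\mid x,s)\mid x].\tag{A.5}$$

**Lemma A.2 (Kernel Bounds).** For all $\tau\ge0$,
$$|A(\tau)-1|\lesssim e^{-\tau/2},\qquad D(\tau)\asymp\frac{e^{-\tau/2}}{\sqrt{1+\tau}},\qquad|B(\tau)|\lesssim|\nu|D(\tau).$$
There is $\tau_0>0$, depending only on $\bar\nu$, such that $|B(\tau)|\gtrsim|\nu|$ for $\tau\le\tau_0$.

*Proof.* Writing out the density of $U$ gives
$$\mathbb E\,G(U)=\frac{e^{-\tau/2}}{\cosh\nu}\,\mathbb E\big[G(\sqrt\tau Z)\cosh(\sqrt\tau Z+\nu)\big].\tag{A.6}$$
The function $((h+uh')^2-1)\cosh(u+\nu)$ is bounded, which proves the first bound. The second follows from $(h')^2\cosh(u+\nu)=\operatorname{sech}^3(u+\nu)$.

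Let $b_\nu(u)$ be the even part of $(h+uh')\operatorname{sech}(u+\nu)$. Then $B(\tau)=e^{-\tau/2}\,\mathbb E b_\nu(\sqrt\tau Z)/\cosh\nu$. Since $b_0\equiv0$, the mean value theorem in $\nu$ gives $|b_\nu(u)|+|b_\nu'(u)|\lesssim|\nu|e^{-|u|}$. This bound and $b_\nu(0)=\tanh\nu\operatorname{sech}\nu$ prove both claims about $B$. ∎

**Lemma A.3 (The Likelihood Score).** We have $\mathbb E[(1+y^2)(s-h(\mu y))^2\mid x]\le2e^{-\mu^2/2}$ and
$$\big|\mathbb E[S_\mu(s-m)\mid x]\big|\le e^{-\mu^2/2},\qquad\big|\mathbb E[S_\nu(s-m)\mid x]-\operatorname{sech}^2\nu\big|\le e^{-\mu^2/2}.$$
Moreover, $\mathcal I\to\operatorname{diag}(I_d,\operatorname{sech}^2\nu)$ as $R\to\infty$, and all eigenvalues of $\mathcal I$ are $\asymp1$ for $R\ge1$.

*Proof.* The conditional density of $y$, multiplied by $h'(\mu y)$, is at most $e^{-\mu^2/2}$ times the standard normal density. Since $h'(\mu y)=\operatorname{Var}(s\mid x,y)$, the first bound follows. Differentiating in $\nu$ as in Lemma A.1 shows that the two covariances equal $-\mathbb E[yh'(\mu y)\mid x]$ and $\operatorname{sech}^2\nu-\mathbb E[h'(\mu y)\mid x]$. This gives the displayed bounds.

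The first bound shows that $S-(xs\varepsilon,s-m)=(h(\mu y)-s)(xy,1)$ tends to zero in $L^2$ as $R\to\infty$, uniformly in $\nu$. This gives the limit of $\mathcal I$. Continuity and positive definiteness handle bounded $R$. ∎

Put $\Delta_w=H_w^{-1}\psi_w-\mathcal I^{-1}S$. Lemma A.1 gives $\operatorname{Cov}\Delta_w=V_w-\mathcal I^{-1}$. By Lemma A.3,
$$\kappa(w)\asymp\|V_w\|,\qquad\kappa(w)-1\asymp\mathbb E\|\Delta_w\|^2.\tag{A.7}$$

**Lemma A.4 (Analytic Continuation in the Noise Level).** Let $a(v)=1/(1+e^{-v})$. For fixed $(x,s,\varepsilon)$, the functions $\tilde p_{a(v)}$ and $q_{a(v)}$ extend holomorphically to $|\operatorname{Im}v|<\pi/2$. For real $v$, $|\beta|<\pi/2$ and $\chi=\cos\beta$,
$$|\tilde p_{a(v+i\beta)}|+|q_{a(v+i\beta)}|\lesssim\frac{\Lambda(1+|\varepsilon|)}{\sqrt\chi}\exp\Big\{\Big(\frac14-\frac\chi8\Big)\varepsilon^2-\frac\chi{16}a(v)\mu^2\Big\}.\tag{A.8}$$
For $a\in(0,1]$ and each fixed integer $M\ge0$,
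$$|\partial_a^M\tilde p_a|+|\partial_a^Mq_a|\lesssim_M\big(\Lambda(1+|\varepsilon|)\big)^{M+1}e^{\varepsilon^2/8-a\mu^2/16}.\tag{A.9}$$
Finally, $\operatorname{Var}(p_a\mid x,s)\lesssim1$.

*Proof.* The functions $h-s+uh'$, $(1-uh)h'$, $h'$ and $hh'$ in (A.1), and each of their derivatives, are $O(\min\{1,e^{-su}\})$. So consider any $G$ with $|G(u)|\le\min\{1,e^{-su}\}$. At level $a(v)$,
$$\mathbb E_\xi G(U)=\frac{1+e^v}{\sqrt{2\pi}\,e^{v/2}}\int G(\mu\omega)\exp\Big\{-\frac{e^{-v}\omega^2}2-\frac{e^v(y-\omega)^2}2+\omega(y-\omega)\Big\}d\omega .$$
Replace $v$ by $v+i\beta$ and write $a=a(v)$. The modulus of the kernel multiplying $G$ is then at most
$$\chi^{-1/2}\varphi(\omega)\,e^{(1-\chi)\omega(y-\omega)},$$
where $\varphi$ is the density of $\mathcal N(ay,a(1-a)/\chi)$. We have $\omega(y-\omega)\le s\mu\omega+\varepsilon^2/4$ and $|G(u)|\le e^{-(1-3\chi/4)su}$. Hence the continued expression has modulus at most
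$$\chi^{-1/2}e^{(1-\chi)\varepsilon^2/4}\int\varphi(\omega)e^{-\chi s\mu\omega/4}d\omega\le\chi^{-1/2}\exp\Big\{\frac{(1-\chi)\varepsilon^2}4-\frac{\chi as\mu y}4+\frac{\chi a\mu^2}{32}\Big\}.$$
Since $as\mu y\ge\frac12(a\mu^2-\varepsilon^2)$, this is at most $\chi^{-1/2}$ times the exponential in (A.8). The integral converges locally uniformly in the strip, so it is holomorphic. Finally $|1-2a(v+i\beta)|\le1$, and (A.8) follows from (A.1).

Taking $\beta=0$ gives $|\mathbb E_\xi G(U)|\le e^{\varepsilon^2/8-a\mu^2/16}$, which extends to $a=1$ by continuity. By (A.2), each derivative in $a$ costs a factor $O(\Lambda(1+|\varepsilon|))$. This proves (A.9).

Since $\partial_\varepsilon U=a\mu$, we also obtain
$$|\partial_\varepsilon\tilde p_a|\lesssim(1+a\mu^2+a|\mu\varepsilon|)\,e^{\varepsilon^2/8-a\mu^2/16}\lesssim(1+|\varepsilon|)e^{\varepsilon^2/8}.$$
The Gaussian Poincaré inequality gives the variance bound. ∎

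**Proof of Proposition 2.1.** Extend $\ell_a$ continuously to $\nu\in[-\infty,\infty]$. It satisfies
$$\tfrac a4\mu^2-\tfrac12y^2\le\ell_a\le y^2+2\mu^2,$$
and it equals $y^2/2$ at $\theta=0$. With probability tending to one, the extended empirical objective therefore attains its minimum, and every minimizer has $\theta$ in a fixed ball. The uniform law of large numbers applies on the product of this ball with $[-\infty,\infty]$.

By (2), a population minimizer satisfies $\mu h(U)=\mu^*h^*(U^*)$ for almost every $x$ and every $y_a$. Letting $y_a\to\pm\infty$ shows that $\nu$ is finite and $\theta=\pm\theta^*$. Setting $y_a=0$ then gives $\vartheta=\pm\vartheta^*$. This proves consistency and the existence of a finite minimizer.

By Lemma A.1, a null vector $(v,v_0)$ of $H_w$ satisfies $\langle v,x\rangle(h+Uh')+v_0\mu h'=0$ almost surely at the true parameters. Letting $U\to\infty$ gives $v=0$, and then $v_0=0$. Thus $H_w\succ0$.

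Near $\vartheta^*$, the first three derivatives of $\ell_w$ are bounded by a polynomial in $\|x\|$ and $|y|$. Taylor expansion of the estimating equation (van der Vaart, 1998, Theorem 5.41) gives the influence function $H_w^{-1}\psi_w$. The difference from the MLE has influence function $\Delta_w$. Both limits follow from the central limit theorem. ∎

## B Proofs for One and Two Levels

**Proof of Main Theorem 3.1.** Note that $a\mu^2=k^2z^2$ and $\|c^*\|\asymp|\nu|R$. Write $H$ and $V$ for the matrices of $\delta_a$.

**Step 1. Moment estimates.** Suppose $1\le k\le R$. Lemma A.2 gives $\mathbb E[z^{2i}D(k^2z^2)^j]\asymp k^{-2i-1}$ for fixed $i\ge0$ and $j\ge1$. Hence
$$H_{ii}\asymp1\ \ (i\le d),\qquad H_{\nu\nu}\asymp R^2k^{-3},\qquad|H_{1\nu}|\lesssim\|c^*\|k^{-3}.\tag{B.1}$$
By (A.4), (A.5) and Lemma A.4, we have $\mathbb E[p_a^2\mid x]\lesssim1+\mu^2B^2$ and $\mathbb E[q_a^2\mid x]\lesssim\Lambda^2e^{-a\mu^2/8}$. Therefore
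$$\mathbb E\|xp_a\|^2\lesssim1+\|c^*\|^2k^{-3},\qquad\mathbb Eq_a^2\lesssim R^4k^{-5}.\tag{B.2}$$

**Step 2. The lower bound.** The coordinate $\theta_2$ decouples from the others. For every $k>0$, (A.4), (A.5) and Lemma A.2 give
$$V_{22}=\frac{\mathbb Ep_a^2}{(\mathbb EA)^2}\gtrsim\mathbb E[\mu^2B^2]\gtrsim\nu^2R^2\,\mathbb E\big[z^2\mathbf 1\{k^2z^2\le\tau_0\}\big]\gtrsim\frac{\|c^*\|^2}{(1+k)^3}.$$

Next let $k\ge1$ and $f=q_a-(H_{1\nu}/H_{11})zp_a$. Inverting the $(\theta_1,\nu)$ block gives
$$V_{\nu\nu}=\frac{\mathbb Ef^2}{(H_{\nu\nu}-H_{1\nu}^2/H_{11})^2}\ge\frac{\mathbb Ef^2}{H_{\nu\nu}^2}.$$
By (A.4), $\mathbb E[f(s-m)\mid x]=\mu^2(D-\lambda B)$, where $\lambda=H_{1\nu}/(RH_{11})=O(k^{-3})$. Once $k$ exceeds a constant $k_0$, Lemma A.2 gives $|\lambda B|\le D/2$ everywhere. Then $\mathbb Ef^2\gtrsim R^4k^{-5}$ by (A.5), and so $V_{\nu\nu}\gtrsim k$. For $k\le k_0$ we use $\kappa\ge1$. Together with (A.7), this proves (a). Minimizing over $k$ proves the lower bound in (b).

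**Step 3. The upper bounds.** When $R$ is bounded by a constant, $\kappa(\delta_1)$ and the ratio in (c) are bounded by continuity and compactness. So assume that $R$ is large.

For (b), take $k=k_1(1+\|c^*\|^{1/2})$ with a large constant $k_1$. Then $k\le R$ for large $R$, since $\|c^*\|\le R$. Let $P=\operatorname{diag}(I_d,1/H_{\nu\nu})$. By (B.1), the diagonal entries of $PH$ are $\asymp1$, and its two off-diagonal entries are $O(1/k_1)$ and $O(1/R)$. Thus $\|(PH)^{-1}\|\lesssim1$, and (B.2) gives
$$\|V\|\lesssim\mathbb E\|P\psi_a\|^2\lesssim1+\|c^*\|^2k^{-3}+k\lesssim1+\|c^*\|^{1/2}.$$

For (c), apply (B.1) and (B.2) with $k=R$ and with $k=1$. The first level makes the regression diagonal entries of $H_w$ at least a positive constant. The second does the same for the $\nu\nu$ entry. The off-diagonal entry is $O(1/R)$, and $\mathbb E\|\psi_w\|^2\lesssim1$. Hence $\|V_w\|\lesssim1$. ∎

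## C Proof of the Lower Bound on the Number of Levels

Put $F(t)=e^tD(e^t)$ and $t_j=\ln(a_jR^2)$.

**Lemma C.1 (Reduction to Approximating a Constant).** There is a constant $R_0$ with the following property. If $R\ge R_0$ and $\kappa(w)\le1+\eta$, then there are $c_j>0$ such that $r(t)=1-\sum_jc_jF(t_j-t)$ satisfies
$$|r(t)|\lesssim e^{-t}\quad(t\le0),\qquad|r(t)|\lesssim r_1(t)+\exp(-R^2e^{-t}/2)\quad(t\ge0),$$
for some $r_1\ge0$ with $\int_0^\infty r_1(t)^2e^{-t/2}dt\lesssim\eta$.

*Proof.* Rescale $w$ so that $(H_w)_{\nu\nu}=1$. Since $|B|\lesssim D$ and the weights are positive, $|(H_w)_{1\nu}|\lesssim1/R$. The last row of $\psi_w=H_w\mathcal I^{-1}S+H_w\Delta_w$ reads
$$q_w=\beta_1zS_\mu+\beta_2S_\nu+f,$$
where $\mathbb Ef^2\lesssim\eta$ by (A.7). By Lemma A.3, $(\beta_1,\beta_2)\to(0,\cosh^2\nu)$ as $R\to\infty$, uniformly in $w$. Choose $R_0$ so that $|\beta_1|\le1$ and $\beta_2\asymp1$.

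Multiply by $s-m$ and condition on $z$. By (A.4) and Lemma A.3,
$$\sum_jw_j\mu^2D(a_j\mu^2)=\beta_2\operatorname{sech}^2\nu+O\big((1+|z|)e^{-\mu^2/2}\big)+\tilde f(z),\qquad\mathbb E\tilde f^2\lesssim\eta .$$
Substitute $z=e^{-t/2}$, so that $a_j\mu^2=e^{t_j-t}$, and set $c_j=w_j\cosh^2\nu/(\beta_2a_j)$. The normal density is bounded below on $(0,1]$. The claim for $t\ge0$ therefore holds with $r_1(t)=|\tilde f(e^{-t/2})|$.

Lemma A.2 gives $D(\tau')\lesssim D(\tau)$ whenever $\tau'\ge\tau$. For $z\ge1$ it follows that
$$\sum_jw_jR^2D(a_jR^2z^2)\lesssim\sum_jw_jR^2\,\mathbb E\big[Z^2D(a_jR^2Z^2)\mathbf 1\{|Z|\le1\}\big]\le(H_w)_{\nu\nu}=1 .$$
Multiplying by $z^2=e^{-t}$ proves the claim for $t\le0$. ∎

To invert convolution with $F$, we use the transform $\widehat f(\zeta)=\int f(t)e^{\zeta t}dt$.

**Lemma C.2 (Transform of the Kernel).** For $\operatorname{Re}\zeta>-1$ we have $\widehat F(\zeta)=2^\zeta\Gamma(1+\zeta)J(\zeta)$, where $J$ is entire and $J(0)=\operatorname{sech}^2\nu$. In each fixed vertical strip, $|J(\zeta)|\asymp|\zeta|^{-1/2}$ for large $|\operatorname{Im}\zeta|$. In particular, $J$ has finitely many zeros in each such strip.

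*Proof.* Insert the identities $2\operatorname{sech}^3=\operatorname{sech}-\operatorname{sech}''$ and $\operatorname{sech}u=\int_0^\infty\frac{\cos\omega u}{\cosh(\pi\omega/2)}d\omega$ into (A.6). This gives
$$D(\tau)=\frac1{\cosh\nu}\int_0^\infty\frac{1+\omega^2}2\,e^{-\tau(1+\omega^2)/2}\frac{\cos\nu\omega}{\cosh(\pi\omega/2)}\,d\omega .$$
Since $\widehat F(\zeta)=\int_0^\infty\tau^\zeta D(\tau)d\tau$, Fubini's theorem gives the factorization with
$$J(\zeta)=\frac1{\cosh\nu}\int_0^\infty(1+\omega^2)^{-\zeta}\frac{\cos\nu\omega}{\cosh(\pi\omega/2)}\,d\omega=\int_0^\infty e^{-\zeta u}u^{-1/2}j(u)\,du .$$
The last step substitutes $1+\omega^2=e^u$. The function $j$ is smooth on $[0,\infty)$, with $j(0)=1/(2\cosh\nu)$. Both $j$ and $j'$ decay faster than every exponential.

Fix a strip $|\operatorname{Re}\zeta|\le K$. The function $u^{-1/2}(j(u)-j(0)e^{-(K+1)u})$ vanishes at zero, and its derivative is integrable against $e^{Ku}$. One integration by parts yields
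$$J(\zeta)=j(0)\sqrt{\frac\pi{\zeta+K+1}}+O(|\zeta|^{-1}).\qquad∎$$

Fix $b>\pi/2$ and $K\ge2$, and define
$$\Phi(t_0)=2\sum_{j=1}^N\int_{t_0}^{t_0+1}\ln\coth\frac{\pi|t-t_j|}{4b}\,dt\ \ge0 .$$
Since $\int_0^\infty\ln\coth u\,du=\pi^2/8$, each level contributes exactly $2\pi b$ to $\int_{\mathbb R}\Phi$.

**Lemma C.3 (A Localized Test Function).** For every $t_0\in\mathbb R$ there is a function $g$ such that
$$\int g=1,\qquad\int F(t_j-t)g(t)\,dt=0\ \ (1\le j\le N),\qquad|g(t)|\lesssim e^{\Phi(t_0)-(K+1)|t-t_0|}.$$
The constant depends only on $\nu$, $b$ and $K$.

*Proof.* By translation we may take $t_0=0$. The Blaschke product
$$\Pi(t)=\prod_j\tanh\frac{\pi(t-t_j)}{4b}$$
is holomorphic near the strip $|\operatorname{Im}t|\le b$ and has modulus at most one on it.

**Step 1. Accounting for the zeros of $J$.** Let $\mathcal V_0$ be the real span of the real and imaginary parts of the functions $t^le^{\zeta t}$ on $\mathbb R$. Here $\zeta$ ranges over the zeros of $J$ with $|\operatorname{Re}\zeta|\le K+2$, and $l\ge0$ is less than the multiplicity of $\zeta$. This space has finite dimension. It does not contain $1$, because $J(0)\ne0$. Fix a norm on $\mathcal V=\mathbb R1\oplus\mathcal V_0$, whose elements extend to entire functions.

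We claim that $\int_0^1\ln|Q|$ is bounded below on the unit sphere of $\mathcal V$. By compactness it suffices to check a sequence $Q_n\to Q\ne0$. Choose a disc containing $[0,1]$ on whose boundary $Q$ does not vanish. By Hurwitz's theorem, for large $n$, $Q_n$ is a monic polynomial of fixed degree with roots in the disc, times a function with no zeros there. The second factor is uniformly bounded away from zero on the boundary, and hence inside. The claim follows because $\int_0^1\ln|t-\zeta|\,dt\ge-1-\ln2$ for every $\zeta\in\mathbb C$.

Give $\mathcal V$ the inner product $\langle Q_1,Q_2\rangle=\int Q_1Q_2\,\Pi^2e^{-t^2}dt$. Jensen's inequality on $[0,1]$ and the claim give
$$\langle Q,Q\rangle\ge\exp\Big(-1+\int_0^1\ln Q^2-\Phi(0)\Big)\gtrsim e^{-\Phi(0)}\|Q\|^2 .$$
Now let $Q$ represent the linear functional that equals one at the constant $1$ and vanishes on $\mathcal V_0$. Then $\langle Q,Q\rangle\lesssim\|Q\|$, so $\|Q\|\lesssim e^{\Phi(0)}$.

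Set $\phi=Q\,\Pi^2e^{-t^2}$. By construction $\phi(t_j)=0$ for all $j$, $\widehat\phi(0)=1$, and $\widehat\phi/J$ is holomorphic on $|\operatorname{Re}\zeta|<K+2$.

**Step 2. Deconvolution.** On $|\operatorname{Im}t|\le b$ we have $|\phi(t)|\lesssim e^{\Phi(0)-(\operatorname{Re}t)^2/2}$. Shifting the line of integration to $\operatorname{Im}t=\pm b$ gives
$$|\widehat\phi(\zeta)|\lesssim e^{\Phi(0)-b|\operatorname{Im}\zeta|}\qquad(|\operatorname{Re}\zeta|\le K+2).$$
The function $G(\zeta)=\widehat\phi(\zeta)/(2^\zeta\Gamma(1+\zeta)J(\zeta))$ is holomorphic on $|\operatorname{Re}\zeta|<K+2$. By Stirling's formula and Lemma C.2, the reciprocal of the denominator grows at most like a power of $|\zeta|$ times $e^{\pi|\operatorname{Im}\zeta|/2}$. Since $b>\pi/2$,
$$|G(\zeta)|\lesssim e^{\Phi(0)}(1+|\zeta|)^{-2}\qquad(|\operatorname{Re}\zeta|\le K+1).$$
Near the finitely many zeros of $J$, this bound follows from the maximum principle on small fixed discs.

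Put $g_0(t)=\frac1{2\pi}\int G(i\omega)e^{-i\omega t}d\omega$. Shifting to $\operatorname{Re}\zeta=\pm(K+1)$ gives $|g_0(t)|\lesssim e^{\Phi(0)-(K+1)|t|}$. The continuous integrable functions $F*g_0$ and $\phi$ have the same Fourier transform, so $(F*g_0)(t_j)=\phi(t_j)=0$. Finally $\int g_0=G(0)=\cosh^2\nu$. Take $g=g_0/\cosh^2\nu$. ∎

**Proposition C.4 (Local Count).** If $\kappa(w)\le1+\eta$ and $N\le L^2$, then every interval $\mathcal T$ satisfies
$$\#\{j:t_j\in\mathcal T\}\ge\int_{\mathcal T}\varrho-o(L^2),$$
uniformly in $w$, $\mathcal T$ and $R\ge1$.

*Proof.* If $R<R_0$, then $\int\varrho=O(L)$ and there is nothing to prove. Otherwise we may assume $\mathcal T\subset[0,2\min(L,\ln R)]$.

Take $r$ from Lemma C.1 and $g$ from Lemma C.3, with $t_0\in\mathcal T$. Then $\int rg=1$. Bound the contribution of $r_1$ by Cauchy–Schwarz, and use $\exp(-R^2e^{-t}/2)\lesssim e^{K(t-2\ln R)}$. This gives
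$$1\lesssim e^{\Phi(t_0)}\Big(e^{-L/2+t_0/4}+e^{-Kt_0}+e^{-K(2\ln R-t_0)}\Big).$$

Let $\mathcal T'$ be $\mathcal T$ with a segment of length $L/K$ removed at each end. For $t_0\in\mathcal T'$ the last two terms are at most $e^{-L}$. Hence
$$\Phi(t_0)\ge\frac L2-\frac{t_0}4-O(1)=\pi^2\varrho(t_0)-O(1).$$

Integrate over $\mathcal T'$. A level with $t_j\in\mathcal T$ contributes at most $2\pi b$ to the left side. Every other level contributes $O(e^{-\pi L/(2bK)})$, and there are at most $L^2$ of them. Since $\pi^2\varrho\le L/2$,
$$2\pi b\,\#\{j:t_j\in\mathcal T\}\ge\pi^2\int_{\mathcal T}\varrho-\frac{L^2}K-O(L).$$
Divide by $L^2$ and let $L\to\infty$. Then let $b\downarrow\pi/2$ and $K\to\infty$. ∎

## D Proof of the Matching Upper Bound

Now fix $0<b<\pi/2$. For $j\ge0$, put
$$u_j=\sqrt{8\pi b(2j+1)},\qquad\lambda_j=\frac{8\pi b}{u_j}.$$

**Lemma D.1 (Tapered Quadrature).** Let $f$ be holomorphic near the strip $|\operatorname{Im}u|\le b$, with $|f(u)|\le e^{-|\operatorname{Re}u-\bar u|}$ on the strip for some $\bar u\in\mathbb R$. Then
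$$\Big|\sum_{j\ge0}\lambda_jf(u_j)-\int_{\mathbb R}f\Big|\lesssim\min\{1,e^{-\bar u/4}\}.$$

*Proof.* Let $E(u)=\exp(iu^2/(8b))$. In the half-strip $\operatorname{Re}u\ge0$, $|\operatorname{Im}u|\le b$, the poles of $1/(1+E)$ are the $u_j$, with residues $-\lambda_j/(2\pi i)$. On the vertical segments $\operatorname{Re}u=\sqrt{16\pi bl}$, $l=0,1,\dots$, we have $\operatorname{Re}E>0$ and hence $|1+E|\ge1$.

Let $\mathcal C_\pm$ run from $0$ to $\pm ib$ and then horizontally to the right. Apply the residue theorem, closing the contour along these segments, and let $l\to\infty$. Using also $\int_{\mathcal C_+}f=\int_0^\infty f$, we obtain
$$\sum_j\lambda_jf(u_j)-\int_0^\infty f=-\int_{\mathcal C_+}\frac{fE}{1+E}-\int_{\mathcal C_-}\frac f{1+E}.$$
For real $u\ge0$ we have $|E(u\pm ib)|=e^{\mp u/4}$, and $1+E$ has no zero on either path. Both multipliers of $f$ are therefore $O(e^{-\operatorname{Re}u/4})$. The total error is at most a constant times
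$$e^{-|\bar u|}+\int_0^\infty e^{-|u-\bar u|-u/4}du+\int_{-\infty}^0e^{-|u-\bar u|}du\lesssim\min\{1,e^{-\bar u/4}\}.\qquad∎$$

**Proof of Main Theorem 4.1.** For a finite positive measure $w$ on $(0,1]$, let $|w|$ be its mass, and let $\operatorname{err}(w)$ be the $L^2$ norm of
$$\Big(x\Big(\tilde p_w-\int_0^1\tilde p_a\,da\Big),\ \ q_w-\int_0^1q_a\,da\Big).$$
Assume $L\ge1$.

**Step 1. An infinite weighting.** Put $v^\circ=2L-2\ln R$ and $v_j=v^\circ-u_j$. With $a(v)$ as in Lemma A.4, define
$$w^\infty=\sum_{j\ge0}\lambda_j\,a'(v_j)\,\delta_{a(v_j)}.$$
For $|\beta|\le b$ we have $|a'(v+i\beta)|\le e^{-|v|}$. Also $a(v)\ge\frac12\min\{1,e^v\}$. Treating $v\le0$ and $v\ge0$ separately in (A.8) gives
$$|a'(v+i\beta)|\big(|\tilde p_{a(v+i\beta)}|+|q_{a(v+i\beta)}|\big)\lesssim\mathcal E\,e^{-|v+\ln\Lambda|},$$
where $\mathcal E=(1+|\varepsilon|)\exp\{(\frac14-\frac18\cos b)\varepsilon^2\}$. This envelope is square integrable and independent of $x$.

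Apply Lemma D.1 in the variable $u=v^\circ-v$, with $\bar u=v^\circ+\ln\Lambda$. Since $e^{-\bar u/2}=\eta R/\sqrt\Lambda\le\eta/|z|$,
$$\operatorname{err}(w^\infty)^2\lesssim\mathbb E\big[(1+\|x\|^2)\min\{1,\eta/|z|\}\big]\lesssim L\eta .$$
Applying the lemma to $a'$ alone, with $\bar u=v^\circ$, gives $\big||w^\infty|-1\big|\lesssim\sqrt{\eta R}$.

**Step 2. Compressing the two tails.** Fix $\gamma\in(0,1)$ and an integer $M\ge1/\gamma$. The $\lambda_j$ with $u_j$ in any unit interval have bounded sum. So the atoms with $v_j<-2\ln R-\gamma L$ lie in $(0,R^{-2}e^{-\gamma L}]$ and have total mass $O(R^{-2}e^{-\gamma L})$. The atoms with $v_j>\gamma L$ satisfy $a\ge\max\{\frac12,1-e^{-\gamma L}\}$ and have total mass $O(e^{-\gamma L})$.

By Carathéodory's theorem, we can replace each group by at most $M$ of its atoms, with positive weights and the same moments of orders $0,\dots,M-1$. Taylor's theorem and (A.9) bound the resulting changes in $\tilde p_w$ and $q_w$ by a constant times
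$$\Big[\big(\Lambda R^{-2}e^{-\gamma L}\big)^{M+1}+\big(\Lambda e^{-\gamma L}\big)^{M+1}e^{-\mu^2/32}\Big](1+|\varepsilon|)^{M+1}e^{\varepsilon^2/8}.$$
Because $\Lambda R^{-2}\le1+z^2$, this changes $\operatorname{err}$ by $O(\eta)$. The total mass is unchanged.

**Step 3. From quadrature error to efficiency.** Add mass $(1-|w^\infty|)_+$ at $a=1$, and call the resulting finite weighting $w$. By (A.9), the squared $L^2$ norm of the added term is at most a constant times
$$\eta R\,\mathbb E\big[(1+\|x\|^2)\Lambda^2e^{-\mu^2/8}\big]\lesssim\eta .$$
Thus $\operatorname{err}(w)^2\lesssim L\eta$ and $0\le|w|-1\lesssim\sqrt{\eta R}$.

By (A.3), $\int_0^1\tilde p_a\,da=y(h(\mu y)-s)$, and so
$$p_w-|w|S_\mu=\Big(\tilde p_w-\int_0^1\tilde p_a\,da\Big)-(|w|-1)\,y\big(h(\mu y)-s\big).$$
Lemma A.3 gives $\mathbb E[\|x\|^2y^2(h(\mu y)-s)^2]\lesssim1/R$. With $P=\operatorname{diag}(|w|^{-1}I_d,1)$ we conclude that
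$$\mathbb E\|P\psi_w-S\|^2\lesssim L\eta .$$
Lemma A.1 then gives $PH_w=\mathbb E[P\psi_wS^\top]=\mathcal I+O(\sqrt{L\eta})$. Since $\Delta_w=(PH_w)^{-1}P\psi_w-\mathcal I^{-1}S$, (A.7) yields $\kappa(w)-1\lesssim L\eta$ for all small $\eta$.

**Step 4. Counting.** The atoms outside the two tails have
$$(2L-2\ln R-\gamma L)_+\le u_j\le(2+\gamma)L .$$
The values $u_j^2$ are spaced $16\pi b$ apart. Hence $w$ has at most
$$\frac{L^2-(L-\ln R)_+^2}{4\pi b}+\frac{9\gamma L^2}{16\pi b}+2M+2$$
levels. Run the construction with $L+2\ln L$ in place of $L$. For small $\eta$ this achieves $\kappa(w)\le1+\eta$, and it changes the bound on the count by $O(L\ln L)$. Since $b<\pi/2$ and $\gamma>0$ were arbitrary, $N(\eta,R)\le\int\varrho+o(L^2)$ uniformly in $R$.

In particular $N(\eta,R)\le L^2$ for small $\eta$. Proposition C.4 with $\mathcal T=\mathbb R$ gives the reverse inequality and completes (a).

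For (b), apply Proposition C.4 to $\mathcal T$ and to the two intervals forming its complement. The three counts sum to $\int\varrho+o(L^2)$, so each of the three lower bounds is an equality up to $o(L^2)$. ∎
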